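\documentclass[11pt]{amsart}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}

\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Anti-concentration for log-concave variables from two conditional means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short direct proof of the sharp inequality of Gaxiola, Melbourne, Pigno and Pollard between the mean, the variance, and one value of the density of a log-concave random variable on the line. It uses one elementary inequality, applied to the density and to its tail, and the expansion of $(p+q)^3$. The same computation proves the version on the integers and identifies the equality cases.
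\end{abstract}
\maketitle

\section{Introduction}

The purpose of this note is to simplify the proof of a sharp anti-concentration inequality for log-concave distributions. The inequality is the main theorem of Gaxiola, Melbourne, Pigno and Pollard \cite[Theorem 1.1]{GMPP}. Throughout, $1/0=\infty$.

\begin{thm}\label{thm:main}
If $X$ has a log-concave density $f$ on $\R$ and mean $\mu$, then for every $t\in\R$,
\[
    2\Var(X)\le \frac1{f^2(t)}+(\mu-t)^2 .
\]
\end{thm}

At $t=\mu$ this reads $f^2(\mu)\Var(X)\le\frac12$, a bound familiar from the slicing of convex bodies. See Hensley \cite{Hensley} for symmetric $X$, and Webb \cite{Webb}, Fradelizi \cite{Fradelizi} and the recent \cite{MRTT} for the non-symmetric case.

The proof in \cite{GMPP} constructs an asymmetric Laplace density with the same mean as $f$ and the same value at $t$, using a one-crossing lemma and the intermediate value theorem. It then examines the possible crossing patterns, obtains domination in the convex order from a two-crossing lemma, and computes the variance of the dominating law.

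Our proof needs no comparison density, crossing argument or stochastic order. Take $t=0$. Let $p,q$ be the probabilities of the two half-lines, and $a,b$ the conditional means of $|X|$ on them. Integrating $g(0)g(x+y)\le g(x)g(y)$, with $g$ the density and then the tail, gives
\[
    f(0)a\le p,\qquad f(0)b\le q,\qquad \E X^2\le 2(pa^2+qb^2),
\]
and therefore
\[
    2\Var(X)-\mu^2\le pa^2+qb^2+3pq(a+b)^2\le\frac{(p+q)^3}{f^2(0)}=\frac1{f^2(0)}.
\]

The half-line estimates in the first display are classical \cite{KPB,BMP}. Their derivation by integration, which we include, is the standard one for ``new better than used'' distributions \cite{BP}. Treating the two half-lines separately is also an old idea. It is used at the mean in \cite{Webb,MRTT}, and Pinelis \cite[Lemma 2.1]{Pinelis} applies the same second moment estimate on each side of a median. Our contribution is the second display, which shows that these estimates already give the sharp bound at an arbitrary point.

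The same starting inequality gives a short proof of the Orlicz norm comparison \cite[Theorem 1.2]{GMPP}, which builds on \cite{Fradelizi} and extends a variance bound of Bobkov and Chistyakov \cite{BC}. Write $M(W)$ for the essential supremum of the density of $W$. For $\psi:[0,\infty)\to[0,\infty)$ convex and strictly increasing with $\psi(0)=0$, put
\[
    \|W\|_\psi\coloneqq\inf\{s>0:\E\psi(|W|/s)\le1\}.
\]

\begin{thm}\label{thm:orlicz}
Let $X$ have a log-concave density on $\R$. If $U$ is uniform on an interval, $Z$ is exponential, and $M(U)=M(X)=M(Z)$, then
\[
    \|U-\E U\|_\psi\le\|X-\E X\|_\psi\le\|Z-\E Z\|_\psi .
\]
\end{thm}

For this theorem we do compare $X$ with an asymmetric Laplace variable. We use the standard argument that the dispersive order implies the convex order after centering \cite[Section 3.B]{SS}. Writing the comparison variable as a difference of exponentials, as in \cite{MRTT}, lets one application of convexity replace the study of superlevel sets in \cite{GMPP}.

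On the integers we share the atom at the splitting point equally between the two sides. The proof of Theorem \ref{thm:main} then yields \cite[Theorem 1.3]{GMPP}.

\begin{thm}\label{thm:discrete}
If $Y$ is log-concave on $\Z$ with mean $\mu$, then for every $n\in\Z$,
\[
    2\Var(Y)+1\le\frac1{\PP^2(Y=n)}+(\mu-n)^2 .
\]
Equality holds exactly when $Y$ is discrete asymmetric Laplace with mode $n$.
\end{thm}

The symmetric case, with $n$ the center of symmetry, is due to Bobkov, Marsiglietti and Melbourne \cite{BMM}. As Corollary \ref{cor:max} we recover the inequality $M^2(Y)\Var(Y)+M(Y)\le1$ of Jakimiuk, Murawski, Nayar and S{\l}obodianiuk \cite{JMNS}. We do not treat the discrete fourth moment inequality of \cite{GMPP}.

The paper is arranged as follows. Section \ref{sec:def} fixes notation and states two lemmas on tails. Section \ref{sec:leb} treats the real line and Section \ref{sec:count} the integers. Section \ref{sec:tails} proves the lemmas from the definition of log-concavity. The complete proof of Theorem \ref{thm:main} consists of Lemma \ref{lem:tail}, Proposition \ref{prop:half}, and the computation \eqref{eq:cube}.

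\section{Definitions}\label{sec:def}

We call $f:\R\to[0,\infty)$ log-concave when
\[
    f((1-s)x+sy)\ge f(x)^{1-s}f(y)^s\qquad (x,y\in\R,\ 0<s<1).
\]
An integer valued $Y$ is log-concave on $\Z$ when $k\mapsto\PP(Y=k)$ is the restriction of such a function, and then $M(Y)=\max_k\PP(Y=k)$. In both settings a log-concave variable has finite moments of all orders. We write $x_+=\max\{x,0\}$.

\begin{definition}
Let $\cE,\cE'$ be independent exponential variables of mean $1$. For $a,b\ge0$, not both zero, set $L_{a,b}=a\cE-b\cE'$. The law of $t+L_{a,b}$ is called asymmetric Laplace with mode $t$.

A probability mass function $f$ on $\Z$ is discrete asymmetric Laplace with mode $n$ if there are $r,s\in[0,1)$ with $f(n+k)=f(n)r^k$ and $f(n-k)=f(n)s^k$ for all $k\ge1$.
\end{definition}

Conditioning on one of the two exponentials gives, for $x\ge0$,
\begin{equation}\label{eq:laplace}
    \PP(L_{a,b}>x)=\frac a{a+b}\,e^{-x/a},\qquad \PP(L_{a,b}<-x)=\frac b{a+b}\,e^{-x/b},
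\end{equation}
where the first expression is read as $0$ if $a=0$, and the second if $b=0$. These laws play no part in the proof of Theorem \ref{thm:main}, which rests on the following well-known fact.

\begin{lem}\label{lem:tail}
Let $f$ be a log-concave density on $\R$ and $S(x)=\int_x^\infty f$. Then both $g=f$ and $g=S$ satisfy
\begin{equation}\label{eq:sub}
    g(0)\,g(x+y)\le g(x)\,g(y)\qquad(x,y\ge0).
\end{equation}
\end{lem}

On $\Z$ we compute the tail by the trapezoid rule.

\begin{lem}\label{lem:tailZ}
Let $f$ be a log-concave probability mass function on $\Z$ and $S(x)=\frac12f(x)+\sum_{k>x}f(k)$. Then both $g=f$ and $g=S$ satisfy \eqref{eq:sub} for integers $x,y\ge0$.
\end{lem}

\section{Lebesgue measure}\label{sec:leb}

In this section $X$ has a log-concave density $f$ on $\R$, mean $\mu$, and tail $S(x)=\PP(X>x)$.

\begin{prop}\label{prop:half}
Let $p=\PP(X>0)$ and $a=\E[X\mid X>0]$, with $a=0$ if $p=0$. Then
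\[
    f(0)\,a\le p\qquad\text{and}\qquad \E X_+^2\le 2pa^2 .
\]
\end{prop}

\begin{proof}
We may assume $p>0$. Integrating \eqref{eq:sub} over $x,y\ge0$ gives
\[
    g(0)\int_0^\infty xg(x)\,dx\le\Big(\int_0^\infty g(x)\,dx\Big)^2 .
\]
For $g=f$ this says $f(0)\,pa\le p^2$. For $g=S$ it says $p\cdot\frac12\E X_+^2\le(\E X_+)^2=(pa)^2$.
\end{proof}

We turn to Theorem \ref{thm:main}, repeated here.

\begin{thm}\label{thm:main2}
For every $t\in\R$, $\ 2\Var(X)\le f(t)^{-2}+(\mu-t)^2$.
\end{thm}

\begin{proof}
We may translate so that $t=0$, and assume $f(0)>0$. Let $p,a$ be as in Proposition \ref{prop:half}, and let $q,b$ be the same quantities for $-X$. Since $p+q=1$,
\[
    \mu^2=(pa-qb)^2=pa^2+qb^2-pq(a+b)^2 .
\]
Proposition \ref{prop:half}, applied to $X$ and to $-X$, now gives
\begin{equation}\label{eq:cube}
\begin{aligned}
    2\Var(X)-\mu^2=2\E X^2-3\mu^2
    &\le 4(pa^2+qb^2)-3\mu^2\\
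    &=pa^2+qb^2+3pq(a+b)^2\\
    &\le\frac{p^3+q^3+3pq}{f^2(0)}=\frac{(p+q)^3}{f^2(0)}=\frac1{f^2(0)},
\end{aligned}
\end{equation}
as required.
\end{proof}

The equality cases can be read from \eqref{eq:cube}. We use \eqref{eq:sub} for $g=f$, integrated in $y$ alone:
\begin{equation}\label{eq:hazard}
    f(0)\,S(x)\le p\,f(x)\qquad(x\ge0).
\end{equation}

\begin{cor}
Equality holds in Theorem \ref{thm:main} if and only if $X-t$ has the law of some $L_{a,b}$ with $a+b=1/f(t)$.
\end{cor}

\begin{proof}
Take $t=0$. The variable $L_{a,b}$ has mean $a-b$ and variance $a^2+b^2$, so the condition is sufficient. Conversely, equality forces $f(0)>0$, and then $f(0)a=p$ and $f(0)b=q$ in \eqref{eq:cube}. Thus $a+b=1/f(0)$ and $p=a/(a+b)$. If $p>0$, the two sides of \eqref{eq:hazard} have the same integral. Hence $S'=-f=-S/a$ almost everywhere on $(0,\infty)$, and $S(x)=pe^{-x/a}$ there. The same reasoning applies to $-X$, so $X$ has the tails \eqref{eq:laplace}.
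\end{proof}

Inequality \eqref{eq:hazard} also leads to the comparison of Orlicz norms.

\begin{proof}[Proof of Theorem \ref{thm:orlicz}]
The lower bound holds because $\psi$ is increasing and, for all $r\ge0$,
\[
    \PP(|X-\mu|\le r)\le\min\{1,2rM(X)\}=\PP(|U-\E U|\le r).
\]

For the upper bound, let $I$ be the interior of the interval $\{f>0\}$. It suffices to show $\|X-\mu\|_\psi\le\|\cE-1\|_\psi/f(t)$ for each $t\in I$, and then let $f(t)$ tend to $M(X)$. After an affine change of variable, $t=0$ and $f(0)=1$. Both $p=S(0)$ and $q=1-p$ are positive. On $I$ define
\[
    H(x)=\begin{cases}
        -p\log\big(S(x)/p\big), & x\ge0,\\
        q\log\big((1-S(x))/q\big), & x\le0.
    \end{cases}
\]
Since $S(X)$ is uniform on $(0,1)$, \eqref{eq:laplace} shows that $H(X)$ has the law of $L_{p,q}$. By \eqref{eq:hazard} for $X$ and $-X$, we have $H'\ge1$. So $D(x)=H(x)-x-\E[H(X)-X]$ is continuous and non-decreasing. As $\E D(X)=0$, it vanishes at some $x_0\in I$.

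Fix $s>0$ and let $\phi(x)=\psi(|x|/s)$, an even convex function with right derivative $\phi'$. Then
\begin{align*}
    \phi\big(H(X)-\E H(X)\big)&\ge\phi(X-\mu)+\phi'(X-\mu)D(X)\\
    &\ge\phi(X-\mu)+\phi'(x_0-\mu)D(X).
\end{align*}
Taking expectations, and then using that $\phi$ is convex and even, we get
\[
    \E\phi(X-\mu)\le\E\phi\big(p(\cE-1)+q(1-\cE')\big)\le\E\phi(\cE-1).
\]
Since $s$ is arbitrary, $\|X-\mu\|_\psi\le\|\cE-1\|_\psi$.
\end{proof}

\section{The counting measure}\label{sec:count}

In this section $Y$ is log-concave on $\Z$, with mass function $f$ and mean $\mu$, and $S$ is as in Lemma \ref{lem:tailZ}.

\begin{prop}\label{prop:halfZ}
Suppose $f(0)>0$. Let $p=\PP(Y>0)+\frac12f(0)$, and define $a$ by $pa=\E Y_++\frac14f(0)$. Then
\[
    f(0)\,a\le p\qquad\text{and}\qquad \E Y_+^2+\frac p2\le2pa^2 .
\]
\end{prop}

\begin{proof}
Put $w_0=\frac12$ and $w_k=1$ for $k\ge1$. Summing \eqref{eq:sub} against $w_xw_y$ gives
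\begin{equation}\label{eq:summed}
    g(0)\Big(\frac{g(0)}4+\sum_{k\ge1}kg(k)\Big)\le\Big(\sum_{k\ge0}w_kg(k)\Big)^2 .
\end{equation}
For $g=f$ this says $f(0)\,pa\le p^2$. For $g=S$ we have $S(0)=p$, and collecting the coefficient of each $f(j)$ gives
\[
    \sum_{k\ge0}w_kS(k)=\frac{f(0)}4+\sum_{j\ge1}jf(j)=pa,\qquad
    \sum_{k\ge1}kS(k)=\sum_{j\ge1}\frac{j^2}2f(j).
\]
So \eqref{eq:summed} says $p\big(\frac14p+\frac12\E Y_+^2\big)\le(pa)^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:discrete}]
We may take $n=0$ and assume $f(0)>0$. Let $p,a$ be as in Proposition \ref{prop:halfZ}, and let $q,b$ be the same quantities for $-Y$. Again $p+q=1$ and $\mu=pa-qb$, while now $\E Y^2+\frac12\le2(pa^2+qb^2)$. The computation \eqref{eq:cube} gives
\[
    2\Var(Y)+1-\mu^2\le pa^2+qb^2+3pq(a+b)^2\le\frac1{f^2(0)} .
\]

Equality forces $f(0)a=p$, and hence equality in \eqref{eq:sub} for $g=f$ and all integers $x,y\ge0$. Taking $y=1$ shows that $(f(k))_{k\ge0}$ is a geometric sequence, with ratio less than $1$ by summability. The same holds for $(f(-k))_{k\ge0}$. Conversely, if both sequences are geometric, then on each side the tail is a constant multiple of the mass function. In that case \eqref{eq:sub} and every subsequent step is an equality.
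\end{proof}

\begin{cor}\label{cor:max}
If $Y$ is log-concave on $\Z$, then $M^2(Y)\Var(Y)+M(Y)\le1$. Equality holds exactly for geometric distributions, their translates, and the reflections of these.
\end{cor}

\begin{proof}
Translate and reflect so that $f(0)=M\coloneqq M(Y)$ and $\mu\ge0$. Since $p\le1-M/2$, Proposition \ref{prop:halfZ} gives
\[
    \mu\le\E Y_+\le\frac{p^2}M-\frac M4\le\frac1M-1 .
\]
By Theorem \ref{thm:discrete},
\[
    2\Var(Y)\le \frac1{M^2}-1+\Big(\frac1M-1\Big)^2=\frac{2(1-M)}{M^2}.
\]
Equality requires that $Y$ be discrete asymmetric Laplace with mode $0$ and that $\mu=\E Y_+$, so $Y$ is geometric (possibly a point mass). A geometric variable does have variance $(1-M)/M^2$.
\end{proof}

\section{Log-concavity and tails}\label{sec:tails}

It remains to prove the lemmas of Section \ref{sec:def}.

\begin{proof}[Proof of Lemma \ref{lem:tail}]
For $u\le v$ and $y\ge0$, the points $u+y$ and $v$ are convex combinations of $u$ and $v+y$ with interchanged weights. Multiplying the two log-concavity inequalities gives
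\begin{equation}\label{eq:four}
    f(u)\,f(v+y)\le f(u+y)\,f(v).
\end{equation}
The choice $u=0$, $v=x$ is \eqref{eq:sub} for $f$. Integrating \eqref{eq:four} over $u\in[0,x]$ and $v\in[x,\infty)$ gives
\begin{equation}\label{eq:tails}
    \big(S(0)-S(x)\big)S(x+y)\le\big(S(y)-S(x+y)\big)S(x),
\end{equation}
which after cancellation is \eqref{eq:sub} for $S$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tailZ}]
Inequality \eqref{eq:four} holds for integer arguments, which settles $g=f$. For $g=S$ we may assume $x\ge1$. Sum \eqref{eq:four} over $0\le u\le x$ and $v\ge x$, giving weight $\frac12$ to each of the endpoints $u=0$, $u=x$ and $v=x$. The result is again \eqref{eq:tails}.
\end{proof}

\end{document}
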